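# When Averaging is Enough: A Short Proof that Generalized Smoothness is Tight in Local Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game-theoretic design for a multiagent system is only as good as its worst equilibrium, so it matters whether the available bounds on the price-of-anarchy are exact. Chandan, Paccagnan and Marden showed that generalized smoothness is exact for the class of $n$-agent local resource allocation games generated by finitely many resource types with nonnegative system costs. They also showed that a game with at most $2n$ resources attains the bound.

We give a short proof of this theorem. It uses one linear program, with one equilibrium constraint per agent. A basic optimal solution is already a worst-case game, and the average of the dual multipliers is the matching smoothness certificate. No cyclic construction, planar case analysis or limiting argument is needed. The proof also lowers $2n$ to $n+1$, and we show that no smaller bound holds for all sets of types.

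## I. Introduction

Large networked systems are often coordinated by giving each agent a local cost function and letting it act on its own. The quality of such a design is measured by the *price-of-anarchy*, which compares the worst equilibrium with the best allocation. A designer who ranks cost functions by this measure needs its exact value, since a loose bound may rank them incorrectly.

Chandan, Paccagnan and Marden [1] introduced *generalized smoothness* for this purpose. Their main theorem [1, Thm. 4] concerns $n$-agent local resource allocation games with finitely many resource types, where system costs are understood to be nonnegative. It states that the best generalized smoothness bound equals the price-of-anarchy of the class, and that a game with at most $2n$ resources attains it. Their linear programs for computing and optimizing the price-of-anarchy rest on this theorem.

The difficulty is that smoothness involves only the *sum* of the agents' incentives to deviate, while an equilibrium constrains *each* agent. Existing proofs work with the sum, and must then build a game that spreads it evenly over the agents. We keep the $n$ constraints separate and apply the symmetry to their dual multipliers. The construction of a game is thereby replaced with an average of $n$ numbers.

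### A. Related Works

Roughgarden [2] proved that smoothness is tight for congestion games, following exact results for affine and polynomial latencies [3]–[5]. The proof in [1] adapts his method. It describes the admissible parameters by half-planes, locates the optimum on their boundary by cases, and treats an unattained infimum by a separate limiting argument. It then builds games on one or two cycles of resources. The extended version [6] also passes through a reduced program and an explicit matching game. For a single resource type, [7] and [8] use linear programming duality. They too add up the equilibrium constraints, and so need a construction to show that nothing was lost.

The linear program we start from is not new. Bilò [9] indexes resources by pairs of sets of agents and keeps one constraint per agent. He uses this to show that pure and coarse-correlated equilibria have the same worst case in generalized weighted congestion games. Hill, Collins and Brown [10] use the program for tolled congestion games, to show that agents are indifferent at worst-case equilibria. They prove that the multipliers are positive by testing a resource used only at equilibrium, as we do below. In both works the multipliers depend on the agent, whereas smoothness requires a common one. The reading of smoothness as a dual certificate goes back to Nadav and Roughgarden [11].

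Averaging over a symmetry group and counting the support of a basic solution are standard devices. Our contribution is to observe that, applied to this program, they prove the whole theorem. To our knowledge, the bound $n+1$ has not been stated before.

### B. Our Contributions

We consider a fixed number $n$ of agents and finitely many resource types, with nonnegative system costs that are not all zero. The distribution rules are arbitrary real-valued functions.

1. We prove the tightness theorem of [1] from two textbook facts of linear programming, with $n+1$ resources in place of $2n$ (Theorem 1).
2. For every $n$, we give two resource types for which $n+1$ resources are necessary (Theorem 2).
3. We recover the linear programs of [1] for computing and optimizing the price-of-anarchy (Theorems 3 and 4).

Theorem 1 is proved where it is stated. The proofs of Theorems 2–4, which it does not use, are in the appendix.

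## II. Problem Statement

A cost-minimization game $G$ has agents $N=\{1,\dots,n\}$ and finite nonempty action sets $\mathcal A_i$. On the set of allocations $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$ it has local costs $J_i:\mathcal A\to\mathbb R$ and a system cost $C:\mathcal A\to\mathbb R_{\ge0}$. For $a,a'\in\mathcal A$, write

$$D_i(a,a'):=J_i(a_i',a_{-i})-J_i(a)$$

for the change in agent $i$'s cost when it alone switches from $a_i$ to $a_i'$. The allocation $a$ is a Nash equilibrium if $D_i(a,a')\ge0$ for all $i$ and $a'$. The price-of-anarchy of a game, and of a class $\mathcal G$ of games, is

$$\mathrm{PoA}(G):=\frac{\max_{a\in \mathrm{NE}(G)}C(a)}{\min_{a\in\mathcal A}C(a)},\qquad \mathrm{PoA}(\mathcal G):=\sup_{G\in\mathcal G}\mathrm{PoA}(G).$$

A positive number divided by zero is $\infty$. Games whose ratio reads $0/0$ are left out of the supremum. All games studied below have a pure Nash equilibrium [12].

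## III. Generalized Smoothness

Following [1], a class $\mathcal G$ is *$(\lambda,\mu)$-generalized smooth*, for $\lambda>0$ and $\mu<1$, if

$$\sum_{i\in N}D_i(a,a')+C(a)\le\lambda\,C(a')+\mu\,C(a)\tag{1}$$

for all $G\in\mathcal G$ and all $a,a'\in\mathcal A$. The *generalized price-of-anarchy* $\mathrm{GPoA}(\mathcal G)$ is the infimum of $\lambda/(1-\mu)$ over all such pairs, and is $\infty$ if there are none.

If $a$ is a Nash equilibrium, the sum in (1) is nonnegative, so $(1-\mu)C(a)\le\lambda C(a')$ for every $a'$. This gives the bound of [1, Thm. 2]:

$$\mathrm{PoA}(\mathcal G)\le\mathrm{GPoA}(\mathcal G).\tag{2}$$

## IV. Local Resource Allocation Games

A *resource type* is a pair $(c,f)$ consisting of a cost function $c:N\to\mathbb R_{\ge0}$ and a distribution rule $f:N\to\mathbb R$. We set $c(0)=0$. Let $T$ be a finite set of types in which some cost function is not identically zero. Nonnegativity of $c$, which the ratio defining the price-of-anarchy presupposes, is implicit in [1] and explicit in [6]. We assume no monotonicity and no relation between $c$ and $f$.

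A game in the class $\mathcal G_T^n$ has a finite resource set $\mathcal R$ and action sets $\mathcal A_i\subseteq2^{\mathcal R}$. Each resource $r$ has a type $(c^r,f^r)\in T$ and a value $v_r\ge0$. Writing $|a|_r$ for the number of agents that select $r$ in $a$, the costs are

$$C(a)=\sum_{r\in\mathcal R}v_r\,c^r(|a|_r),\qquad J_i(a)=\sum_{r\in a_i}v_r\,f^r(|a|_r).$$

### A. An Illustrative Example: Atomic Congestion Games

An edge with latency function $\ell$ is a resource of type $(x\ell(x),\ell(x))$. Affine congestion games thus correspond to $T=\{(x^2,x),(x,1)\}$.

Take three agents with action sets $\{a_i,a_i'\}$, and four resources of type $(x^2,x)$ and value $1$. The game is specified by listing who selects each resource.

| Resource | Selected in $a$ by | Selected in $a'$ by |
|---|---|---|
| $r_1$ | $\{1,2\}$ | $\{3\}$ |
| $r_2$ | $\{1,3\}$ | $\{2\}$ |
| $r_3$ | $\{2\}$ | $\{1\}$ |
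| $r_4$ | $\{3\}$ | $\{1\}$ |

In $a$ the agents pay $4$, $3$ and $3$, and each would pay the same after deviating. So $a$ is an equilibrium, with $C(a)=10$ and $C(a')=4$. The proof below optimizes over all tables of this kind.

### B. Computing the price-of-anarchy

**Theorem 1.** *Let $n\ge1$, and let $T$ be a finite set of types whose cost functions are nonnegative and not all identically zero. There is a game $G^*\in\mathcal G_T^n$ with $|\mathcal R|\le n+1\le 2n$ such that*

$$\mathrm{PoA}(G^*)=\mathrm{PoA}(\mathcal G_T^n)=\mathrm{GPoA}(\mathcal G_T^n).$$

*If this value is finite, the infimum defining $\mathrm{GPoA}(\mathcal G_T^n)$ is attained.*

We first fix notation. A *pattern* is a tuple $s=(c,f,X,Y)$ with $(c,f)\in T$ and $X,Y\subseteq N$. On the finite set $S$ of patterns, define

$$p(s)=c(|X|),\qquad q(s)=c(|Y|),\qquad 
d_i(s)=\begin{cases}f(|X|+1)&\text{if } i\in Y\setminus X,\\ -f(|X|)&\text{if } i\in X\setminus Y,\\ 0&\text{otherwise.}\end{cases}$$

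Given a game in $\mathcal G_T^n$ and allocations $a,a'$, the pattern $s_r$ of a resource $r$ consists of its type and the sets $X=\{i:r\in a_i\}$ and $Y=\{i:r\in a_i'\}$. The definitions of $C$ and $J_i$ give

$$C(a)=\sum_r v_r\,p(s_r),\qquad C(a')=\sum_r v_r\,q(s_r),\qquad D_i(a,a')=\sum_r v_r\,d_i(s_r).\tag{3}$$

As in [9], [10], consider the linear program

$$\rho^*=\min_{v\in\mathbb R^S_{\ge0}}\ q\cdot v\qquad\text{s.t.}\quad p\cdot v=1,\qquad d_i\cdot v\ge0\quad\forall i\in N.\tag{4}$$

We use two facts that hold for any program of this form that is feasible and bounded below [13, Secs. 4.2 and 6.1].

- *Basic solutions.* Since there are $n+1$ constraints besides $v\ge0$, some optimal solution has at most $n+1$ nonzero entries.
- *Strong duality.* There are $\nu_1,\dots,\nu_n\ge0$ such that

$$\rho^*p(s)+\sum_{i\in N}\nu_i\,d_i(s)\le q(s)\qquad\forall s\in S.\tag{5}$$

*Proof of Theorem 1.* Choose $(c_0,f_0)\in T$ and $X_0\subseteq N$ with $c_0(|X_0|)>0$. Putting weight $1/c_0(|X_0|)$ on the single pattern $(c_0,f_0,X_0,X_0)$ is feasible in (4). Since $q\ge0$, both facts apply and $\rho^*\ge0$.

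*Step 1: a basic solution is a game.* Let $v$ be an optimal solution with at most $n+1$ nonzero entries. The resources of $G^*$ are the patterns $s=(c,f,X,Y)$ with $v_s>0$, where $s$ has type $(c,f)$ and value $v_s$. Agent $i$ chooses between $a_i$, the set of resources with $i\in X$, and $a_i'$, the set of resources with $i\in Y$. By (3) and (4), $a$ is a Nash equilibrium, $C(a)=1$ and $C(a')=\rho^*$. With (2), this gives

$$1/\rho^*\le\mathrm{PoA}(G^*)\le\mathrm{PoA}(\mathcal G_T^n)\le\mathrm{GPoA}(\mathcal G_T^n).\tag{6}$$

*Step 2: the average multiplier is a certificate.* Let $s=(c,f,X,Y)$, and let $\pi$ be a permutation of $N$. For the pattern $(c,f,\pi(X),\pi(Y))$, inequality (5) reads

$$\rho^*p(s)+\sum_{i\in N}\nu_{\pi(i)}\,d_i(s)\le q(s).$$

Averaging over all $\pi$, and setting $\bar\nu=(\nu_1+\dots+\nu_n)/n$, we obtain

$$\rho^*p(s)+\bar\nu\sum_{i\in N}d_i(s)\le q(s)\qquad\forall s\in S.\tag{7}$$

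If $\rho^*=0$, every term of (6) is infinite and we are done. Otherwise $\bar\nu>0$, because the pattern $s=(c_0,f_0,X_0,\emptyset)$ has $\rho^*p(s)>0=q(s)$.

Now take any game in $\mathcal G_T^n$ and any allocations $a,a'$. Multiply (7) at $s_r$ by $v_r$ and sum over $r$. By (3),

$$\rho^*C(a)+\bar\nu\sum_{i\in N}D_i(a,a')\le C(a').$$

This is (1) with $\lambda=1/\bar\nu>0$ and $\mu=1-\rho^*/\bar\nu<1$. Since $\lambda/(1-\mu)=1/\rho^*$, equality holds throughout (6), and this pair attains the infimum. ∎

The number of resources in Theorem 1 cannot be reduced in general.

**Theorem 2.** *Let $n\ge1$ and $T=\{(x^2,1),(2x^2,1)\}$. Then $\mathrm{PoA}(\mathcal G_T^n)=2n$, and every game in $\mathcal G_T^n$ attaining this value has at least $n+1$ resources.*

Program (4) is exponentially large, but (7) depends on $X$ and $Y$ only through $|X|$, $|Y|$ and $|X\cap Y|$. This leads to the tractable program of [1, Thm. 5]. Let

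$$\begin{aligned}
\mathcal I&=\{(x,y,z)\in\mathbb Z_{\ge0}^3:\ 1\le x+y-z\le n,\ z\le\min\{x,y\}\},\\
\mathcal I_{\mathcal R}&=\{(x,y,z)\in\mathcal I:\ x+y-z=n\ \text{ or }\ (x-z)(y-z)z=0\}.
\end{aligned}$$

We set $f(0)=f(n+1)=0$; these values only occur with coefficient zero.

**Theorem 3.** *Under the assumptions of Theorem 1, $\mathrm{PoA}(\mathcal G_T^n)=1/C^*$, where*

$$\begin{aligned}
C^*=\max_{\nu\ge0,\ \rho\in\mathbb R}\ &\rho\\
\text{s.t. }\ &c(y)-\rho\,c(x)+\nu\,[(x-z)f(x)-(y-z)f(x+1)]\ge0\\
&\forall (c,f)\in T,\ \ \forall(x,y,z)\in\mathcal I_{\mathcal R}.
\end{aligned}\tag{8}$$

### C. Optimizing the price-of-anarchy

When the distribution rules may be chosen, the multiplier $\nu$ can be absorbed into them. Program (8) then splits by type, which gives [1, Thm. 6].

**Theorem 4.** *Let $c_1,\dots,c_m:N\to\mathbb R_{\ge0}$ be cost functions, none identically zero. For each $t$, the program*

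$$\begin{aligned}
\max_{f\in\mathbb R^n,\ \rho\in\mathbb R}\ &\rho\\
\text{s.t. }\ &c_t(y)-\rho\,c_t(x)+(x-z)f(x)-(y-z)f(x+1)\ge0\quad\forall(x,y,z)\in\mathcal I_{\mathcal R}
\end{aligned}\tag{9}$$

*has an optimal solution. For any choice of optimal solutions $(f_t^*,\rho_t^*)$, the rules $f_1^*,\dots,f_m^*$ are nonnegative and minimize $\mathrm{PoA}(\mathcal G_T^n)$ over all $T=\{(c_t,f_t)\}_{t=1}^m$. The minimum is $\max_t 1/\rho_t^*$.*

### D. Returning to Atomic Congestion Games

Give weight $1/10$ to each of the four patterns in Section IV-A. This is a feasible point of (4), for $n=3$, with value $2/5$. Affine congestion games satisfy (1) with $(\lambda,\mu)=(5/3,1/3)$ [2], [3], so their price-of-anarchy is at most $5/2$ and this point is optimal. The example is therefore a worst-case game with $n+1=4$ resources. The three-agent example in [1] has $2n=6$.

## V. Extensions

Both extensions discussed in [1] follow from the same argument.

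### A. Coarse-Correlated Equilibria

A distribution $\sigma$ on $\mathcal A$ is a coarse-correlated equilibrium if $\mathbb E_{a\sim\sigma}[D_i(a,a')]\ge0$ for all $i$ and $a'$. Taking expectations in (1) gives $(1-\mu)\,\mathbb E_{a\sim\sigma}[C(a)]\le\lambda C(a')$. Pure equilibria are a special case, so the value in Theorem 1 is also the exact worst-case ratio over coarse-correlated equilibria in $\mathcal G_T^n$.

### B. Welfare-Maximization Problems

Keep the assumptions on $T$, but read $C$ as a welfare $W$ and each $J_i$ as a utility. Equilibria now satisfy $D_i\le0$. The price-of-anarchy of the class is the infimum of $\min_{a\in\mathrm{NE}(G)}W(a)/\max_aW(a)$ over games with positive optimal welfare.

Exchange $p$ and $q$ in (4), and replace each $d_i$ by $-d_i$. Step 1 yields a game with at most $n+1$ resources whose ratio is at most $\rho^*$. If $\rho^*>0$, Step 2 with the test pattern $(c_0,f_0,\emptyset,X_0)$ gives $\bar\nu>0$ and

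$$\sum_{i\in N}D_i(a,a')+W(a)\ge\lambda W(a')-\mu W(a),\qquad \lambda=\frac{\rho^*}{\bar\nu},\quad\mu=\frac1{\bar\nu}-1.$$

At an equilibrium $a$, this implies $W(a)\ge\frac{\lambda}{1+\mu}W(a')=\rho^*W(a')$. Hence the price-of-anarchy equals $\rho^*$, and generalized smoothness certifies it whenever it is positive.

## VI. Conclusions

For local resource allocation games with finitely many types and nonnegative system costs, a worst-case game and an optimal smoothness certificate come from the primal and dual solutions of one linear program. Keeping a constraint for each agent makes the primal solution a game with no further work. Symmetry among the agents turns the dual solution into a smoothness bound. Counting the constraints gives $n+1$ resources, the best bound that holds for all sets of types.

## Appendix

**Proof of Theorem 2.** Since $f\equiv1$, agent $i$ pays $v(a_i):=\sum_{r\in a_i}v_r$ whatever the others do. For both types and $1\le x\le n$, we have $x\le c(x)\le2nx$. The left inequality is tight only for the first type at $x=1$, and the right one only for the second type at $x=n$.

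Let $a$ be an equilibrium and $a'$ any allocation. Then $v(a_i)\le v(a_i')$ for all $i$. Since $\sum_rv_r|a|_r=\sum_iv(a_i)$, and likewise for $a'$,

$$C(a)\le2n\sum_{i}v(a_i)\le2n\sum_iv(a_i')\le2n\,C(a').\tag{10}$$

To attain the ratio $2n$, let each agent choose between a private resource of the first type and one common resource of the second type, all of value $1$. The allocation in which everyone selects the common resource is an equilibrium of cost $2n^2$. Selecting the private resources costs $n$.

Now suppose $\mathrm{PoA}(G)=2n$, with worst equilibrium $a$ and optimum $a'$. Then $C(a)>0$, and (10) holds with equality throughout. Some resource of positive value is used in $a$. By the first equality, it has the second type and is used by every agent.

It follows that $v(a_i')\ge v(a_i)>0$, so every $a_i'$ contains a resource of positive value. By the last equality, that resource has the first type and no other agent uses it in $a'$. Hence $G$ has at least $n$ resources of the first type and one of the second. ∎

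**Proof of Theorem 3.** For a pattern $s$ with $x=|X|$, $y=|Y|$ and $z=|X\cap Y|$,

$$\sum_{i\in N}d_i(s)=(y-z)f(x+1)-(x-z)f(x).$$

The inequality in (8) for this type and triple is therefore

$$\rho\,p(s)+\nu\sum_{i\in N}d_i(s)\le q(s).\tag{11}$$

The triples that arise from patterns are those of $\mathcal I$, together with $(0,0,0)$, for which (11) is trivial. For fixed $(x,y)\ne(0,0)$, the inequality is affine in $z$, and $z$ ranges from $\max\{0,x+y-n\}$ to $\min\{x,y\}$. These endpoints are exactly the triples of $\mathcal I_{\mathcal R}$. So a pair $(\rho,\nu)$ with $\nu\ge0$ is feasible in (8) if and only if (11) holds for all $s\in S$.

By (7), the pair $(\rho^*,\bar\nu)$ is feasible. Conversely, take any feasible pair and sum (11) against an optimal solution $v$ of (4). This gives $\rho\le\rho+\nu\sum_id_i\cdot v\le\rho^*$. Thus $C^*=\rho^*$, and the claim follows from equality in (6). ∎

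*Remark.* A worst-case game with at most $n+1$ resources can also be read from a program of polynomial size. For each type and each triple in $\mathcal I_{\mathcal R}$, keep one pattern and its images under the $n$ cyclic shifts of $N$. Restricted to these $O(|T|n^3)$ patterns, (4) remains feasible and has a value $\rho'\ge\rho^*$. Averaging its dual inequalities over the cyclic shifts gives a feasible point of (8) with value $\rho'$. Hence $\rho'=\rho^*$, and Step 1 applies to a basic optimal solution of the restricted program.

**Proof of Theorem 4.** In (9), the point $(f,\rho)=(0,0)$ is feasible, and a triple $(x,x,x)$ with $c_t(x)>0$ forces $\rho\le1$. So an optimal solution exists, with $\rho_t^*\ge0$. The triples $(x,0,0)$ give $xf_t^*(x)\ge\rho_t^*c_t(x)\ge0$, so $f_t^*$ is nonnegative.

Let $\hat\rho=\min_t\rho_t^*$. Since every $c_t$ is nonnegative, $(\rho,\nu)=(\hat\rho,1)$ is feasible in (8) for the types $(c_t,f_t^*)$. For these types, therefore, $C^*\ge\hat\rho$.

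Conversely, let $(\rho,\nu)$ be feasible in (8) for arbitrary rules $f_1,\dots,f_m$. Then $(\nu f_t,\rho)$ is feasible in (9) for every $t$, so $\rho\le\hat\rho$. By Theorem 3, every choice of rules has price-of-anarchy at least $1/\hat\rho$, and the rules $f_t^*$ attain this value. ∎
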